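\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\gid}{\xrightarrow{\;d\;}}
\newcommand{\gip}{\xrightarrow{P}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Sample Splitting and Likelihood Ratio Tests\\ for Singular Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time series model is often checked by fitting a larger one and asking whether the likelihood improves. If the smaller model is adequate, the larger one is frequently singular: its parameter is not identified, and the limit law of the likelihood ratio depends on the model. In this paper both models are fitted to the first half of the data and their log likelihood ratio is evaluated on the entire sample. Under analyticity, moment and forgetting conditions, and for compact parameter sets defined by analytic inequalities, the studentized ratio is asymptotically standard normal under every fixed law common to the two models. Auxiliary randomization enters only when the two fits nearly coincide. Neither model has to be identifiable, the information may be singular, and the parameter may lie on the boundary. Each fit can be any stationary point whose risk tends to the minimum. The result covers least squares fits of ARMA models and of analytic neural network autoregressions, under moment conditions. It also covers Gaussian hidden Markov models and Hamilton's switching model with arbitrary numbers of regimes, when the transition probabilities are bounded away from zero. For maximum likelihood fits we further obtain the local power of the test and the limit law of the ordinary likelihood ratio. The level need not be uniform near singular points of the null model.
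\end{abstract}

\section{Introduction}

There are two customary ways to assess a fitted time series model. One is to examine its residuals. The other is to overfit, by adding lags, a regime or a nonlinear term, and to test whether the fit has improved. The second is hard to calibrate, because the null hypothesis tends to destroy identifiability in the larger model. An overfitted ARMA model has a common factor, and a superfluous regime has arbitrary transition probabilities. The likelihood ratio is then not asymptotically chi-squared. Its limit, where known, is a functional of a Gaussian process that depends on the model and on the true law \citep{Davies1977,DCG1999,LiuShao2003,Drton2009}.

For residual diagnostics, \citet{DF2025} showed that overlapping sample splits can remove the effect of estimation. They estimate on the first $f_n$ observations and assess on the last $l_n$. With $f_n=n/2$ and $l_n=n$, residual autocorrelations behave in the limit like those of the noise. This carries the half-sample device of \citet{Durbin1973} over to time series, and \citet{TJS2026} have extended it to generalized spectral tests. These results need an asymptotically linear estimator whose influence function is aligned with the score. In a singular model there is generally no such estimator.

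We show that the same split nevertheless calibrates the overfitting test. Fit both models to the first half of the data, and let $\lambda_j$ be the difference between their fitted log likelihood contributions at time $j$. Under the null hypothesis,
\begin{align}\label{eq-intro}
\sum_{j=1}^n\lambda_j\Big/\Big(\sum_{j\le n/2}\lambda_j^2\Big)^{1/2}
\end{align}
is asymptotically standard normal given the first half, on the event that its denominator exceeds any fixed positive number. The user needs no knowledge of the singularities, no information matrix and no resampling. The reason is that whatever a fit gains over the truth on the first half is, to first order, what it is expected to lose on the second.

The result requires compact parameter sets defined by analytic inequalities, a smooth criterion with square integrable derivatives, and a risk comparable to an analytic function. The last condition is easy to check for least squares. For models with latent states it is the main difficulty, since the risk is an entropy rate with no closed form. Our second main result establishes it for every stationary ergodic model whose finite-dimensional densities are positive and analytic in the parameter, under a moment bound and a forgetting condition. This gives a standard normal test of $M_0$ against $M_1$ regimes, for any $M_0<M_1$, in Gaussian hidden Markov models and in the model of \citet{Hamilton1989}, with transition probabilities bounded away from zero. The true number of regimes may be smaller than $M_0$. It also gives the limit law of the ordinary likelihood ratio for these problems. \citet{KS2018} derived that law for $M_0$ against $M_0+1$ regimes when $M_0$ is the true number. Their assumptions exclude dependence on lagged regimes, as in Hamilton's model, but they allow covariates and switching autoregressive coefficients, which we do not.

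The closest antecedent of our argument is the singular learning theory of \citet[Chapter 6]{Watanabe2009}. For independent data, and a log likelihood ratio that is analytic as a map into an $L^s$ space, he used resolution of singularities to show that the training and generalization errors of the maximum likelihood estimator are asymptotically equal and opposite. Both the use of resolution and this symmetry are his. We prove the symmetry for dependent data and for all consistent stationary points, without analyticity of the limiting criterion, and we turn it into a pivot.

The statistic \eqref{eq-intro} resembles that of \citet{Vuong1989}, which is not asymptotically normal when the two models share the true law. The split likelihood ratio of \citet{WRB2020} uses disjoint splits. It is valid in finite samples without regularity conditions, but it is conservative. \citet{ClarkWest2007} and \citet{Takatsu2025} correct the drift of held-out statistics in regular models, and \citet{Lei2026} recentres a held-out likelihood ratio at the fitted null. Here the overlap cancels the drift, even when the null model is itself singular.

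Our results have limits. The level is pointwise. For maximum likelihood fits it is locally uniform at almost every null point, but it can be exceeded near a singularity of the null model. Compactness is used throughout, and without it the ordinary likelihood ratio can diverge \citep{GK2000}. We make no claim of efficiency and report no simulations.

Section~\ref{sec-lr} begins with an example, states the first main result, and applies it to ARMA models and nonlinear autoregressions. Section~\ref{sec-lik} gives the second main result and treats Markov switching. Section~\ref{sec-power} calculates local power. Proofs are in the Appendix.

\section{Asymptotics for the Sample Split Likelihood Ratio}\label{sec-lr}

\subsection{White noise against ARMA(1,1)}

Suppose that $X_j$ is iid noise with mean zero, and fit $X_j=\phi X_{j-1}+Z_j+\vartheta Z_{j-1}$ to the first $f_n$ observations by least squares. Every point with $\phi=-\vartheta$ is a true parameter. The residuals are $\hat Z_j=X_j-\hat cY_j$, where $\hat c=\hat\phi+\hat\vartheta$ and $Y_j=\sum_{k=1}^{j-1}(-\hat\vartheta)^{k-1}X_{j-k}$. If no constraint on $\phi$ is active, its normal equation reads $\sum_{j\le f_n}X_jY_j=\hat c\sum_{j\le f_n}Y_j^2$. Hence
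\begin{align*}
\frac12\sum_{j=1}^n(X_j^2-\hat Z_j^2)=\hat c\sum_{j>f_n}X_jY_j+\frac{\hat c^2}{2}\Big(\sum_{j\le f_n}Y_j^2-\sum_{j>f_n}Y_j^2\Big).
\end{align*}
The first term on the right is a sum of martingale differences. When $f_n=n/2$ the two sums in the second term cancel to first order, whatever the value of $\hat\vartheta$.

This calculation used a coordinate $c$ that moves the fit straight toward or away from the truth. A general model has no visible coordinate of this kind. The proof shows that analytic models always have one asymptotically.

\subsection{General framework}

Let $\{X_j\}$ be a strictly stationary and ergodic sequence of random vectors, and let $\F_j=\sigma(X_k,\,k\le j)$. Let $U\subset\R^d$ be open and connected. For $\theta\in U$, let $\hat\ell_j(\theta)$ be a log likelihood or quasi-likelihood contribution computed from $X_{1:j}$, and let $\ell_j(\theta)=\ell(X_{-\infty:j};\theta)$ be its stationary version. Fix a true value $\theta_*\in U$ and put
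\begin{align*}
D_j(\theta)&=\ell_j(\theta)-\ell_j(\theta_*),& \hat D_j(\theta)&=\hat\ell_j(\theta)-\hat\ell_j(\theta_*),\\
K_j(\theta)&=-E[D_j(\theta)\mid\F_{j-1}],& K(\theta)&=EK_0(\theta).
\end{align*}
Thus $K$ is the excess risk. For a smooth function $F$ and a compact set $B$, write $\|F\|_{r,B}=\max_{|\alpha|\le r}\sup_B|\partial^\alpha F|$. Smooth always means $C^\infty$, and analytic means real analytic.

A set $\Theta\subset U$ is called \emph{admissible} if it is compact and membership in it is determined by the signs ($+$, $-$ or $0$) of finitely many analytic functions on $U$. Every compact semialgebraic subset of $U$ is admissible. We compare two admissible sets $\Theta_0$ and $\Theta_1$. The null hypothesis is that each contains a zero of $K$. Usually $\Theta_0\subset\Theta_1$, but this is not needed.

\begin{assumption}\label{a-smooth}
The functions $\ell_j$ and $\hat\ell_j$ are almost surely smooth on $U$. For every $r$ and every compact $B\subset U$,
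\begin{align*}
E\|\ell_0\|_{r,B}^2<\infty,\qquad\sum_{j\ge1}\big(E\|\hat\ell_j-\ell_j\|_{r,B}^2\big)^{1/2}<\infty .
\end{align*}
\end{assumption}

\begin{assumption}\label{a-kappa}
There is an analytic $\kappa:U\to[0,\infty)$, not identically zero, such that on each compact $B\subset U$, for positive constants $c,C,C_j$ depending on $B$,
\begin{align*}
c\,\kappa(\theta)\le K(\theta),\qquad E|K_0(\theta)|+ED_0(\theta)^2\le C\kappa(\theta),\qquad E\hat D_j(\theta)^2\le C_j\kappa(\theta)\quad(j\ge1).
\end{align*}
\end{assumption}

A regular model has $\kappa(\theta)=|\theta-\theta_*|^2$. Here the zero set of $\kappa$ may have any dimension and any singularities, and $\kappa$ may vanish on it to any order. The function $\kappa$ is used only in the proofs.

\begin{assumption}\label{a-fit}
For $i=0,1$, the fit $\hat\theta_i\in\Theta_i$ is a measurable function of $X_{1:f_n}$, and $K(\hat\theta_i)\gip0$. There are random variables $\delta_n=o_P(1)$ such that every smooth curve $\gamma:(-s_0,s_0)\to\Theta_i$ with $\gamma(0)=\hat\theta_i$ satisfies
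\begin{align*}
\Big|\frac{d}{ds}\sum_{j=1}^{f_n}\hat\ell_j(\gamma(s))\Big|_{s=0}\,\Big|\le\delta_n|\gamma'(0)|.
\end{align*}
\end{assumption}

Every local maximizer over $\Theta_i$ satisfies the last condition with $\delta_n=0$, including one on the boundary. By Assumption~\ref{a-smooth} and the ergodic theorem, $f_n^{-1}\sum_{j\le f_n}\hat D_j\to-K$ uniformly on compact sets. Under the null hypothesis, Assumption~\ref{a-fit} therefore holds for global maximizers, and for any local maximizers whose criterion is within $o_P(n)$ of the maximum. The fits themselves need not converge.

Let $f_n/n\to k_f\in(0,1)$. The assessment split is either the entire sample, $l_n=n$, or the remaining observations, $l_n=n-f_n$. In the notation of \citet{DF2025}, $k_{ra}=\lim l_n/f_n$, and the overlap coefficient $k_{ov}$ is $1$ in the first case and $0$ in the second. With $\lambda_j=\hat\ell_j(\hat\theta_1)-\hat\ell_j(\hat\theta_0)$, define
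\begin{align*}
\Lambda_n=\sum_{j=1}^{f_n}\lambda_j,\qquad S_n=\sum_{j=n-l_n+1}^n\lambda_j,\qquad V_n=\frac{n-f_n}{f_n}\sum_{j=1}^{f_n}\lambda_j^2 .
\end{align*}
The two fits can coincide with probability bounded away from zero, as they do for a one-sided alternative. We therefore fix any $\epsilon>0$, take a standard normal $\xi$ independent of the series, and set
\begin{align}\label{eq-T}
T_n=\frac{S_n+(k_{ra}-2k_{ov})\Lambda_n+(\epsilon-V_n)_+^{1/2}\,\xi}{(V_n\vee\epsilon)^{1/2}} .
\end{align}
Adding noise to a degenerate statistic is a known device; see for example \citet{PBW2023}. Here $\xi$ plays no role when $V_n\ge\epsilon$.

\begin{theorem}\label{thm-main}
Let $\Theta_0$ and $\Theta_1$ be admissible and let Assumptions~\ref{a-smooth}--\ref{a-fit} hold. Then for $i=0,1$,
\begin{align}\label{eq-sym}
\sum_{j=1}^{f_n}\hat D_j(\hat\theta_i)=f_nK(\hat\theta_i)+o_P(1)=O_P(1).
\end{align}
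Moreover, with $\Phi$ the standard normal distribution function,
\begin{align*}
\sup_x\big|P(T_n\le x\mid\F_{f_n})-\Phi(x)\big|\gip0 .
\end{align*}
\end{theorem}

Thus $S_n$ has conditional drift $-(k_{ra}-2k_{ov})\Lambda_n$. The factor is the one that Davis and Fernandes found in the variance of residual autocorrelations. It vanishes at their split.

\begin{corollary}\label{cor-half}
Assume the conditions of Theorem~\ref{thm-main}, with $f_n=\lfloor n/2\rfloor$ and $l_n=n$. Then the term in $\Lambda_n$ drops out of \eqref{eq-T}, and $T_n\gid\mathcal N(0,1)$. If $\Phi(z)=1-\alpha$, then
\begin{align*}
P\big(V_n\ge\epsilon,\ S_n>zV_n^{1/2}\big)=\alpha P(V_n\ge\epsilon)+o(1).
\end{align*}
\end{corollary}

The corollary gives two tests. Rejecting when $T_n>z$ has limiting level $\alpha$. Rejecting only on the displayed event avoids randomization and has limiting level at most $\alpha$. No information equality is assumed, so the criterion can be a quasi-likelihood.

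\subsection{ARMA model}

Let $U$ be the set of $\theta=(\phi_1,\dots,\phi_p,\vartheta_1,\dots,\vartheta_q)$ for which $\phi(z)=1-\sum\phi_kz^k$ and $\vartheta(z)=1+\sum\vartheta_kz^k$ have no zeros in $|z|\le1$. Common zeros are allowed. Write $\phi(z)/\vartheta(z)=\sum_{k\ge0}\pi_k(\theta)z^k$, and use the least squares criterion
\begin{align*}
\hat\ell_j(\theta)=-\frac12\Big(\sum_{k=0}^{j-1}\pi_k(\theta)X_{j-k}\Big)^2 .
\end{align*}

\begin{corollary}\label{cor-arma}
Let $\{X_j\}$ be the ARMA process with parameter $\theta_*\in U$, driven by stationary ergodic martingale differences $Z_j$ with $0<EZ_0^4<\infty$. Then Assumptions~\ref{a-smooth} and \ref{a-kappa} hold. Theorem~\ref{thm-main} therefore applies to all admissible $\Theta_0,\Theta_1$ and all fits satisfying Assumption~\ref{a-fit}.
\end{corollary}

Here $2S_n$ is the difference between two residual sums of squares. Both orders can be raised at once, the null model may already be overfitted, and the noise may be conditionally heteroscedastic.

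\subsection{Nonlinear autoregression}

Let $X_j=F(X_{j-p:j-1};\theta_*)+Z_j$ with $E[Z_j\mid\F_{j-1}]=0$. Take $\hat\ell_j(\theta)=-\frac12\{X_j-F(X_{j-p:j-1};\theta)\}^2$ for $j>p$, and $\hat\ell_j=0$ otherwise.

\begin{corollary}\label{cor-nar}
Suppose that all moments of $X_0$ are finite. Let $F(x;\cdot)$ be analytic on $\R^d$ for each $x$, and nonconstant for some $x$ in the support of $X_{1:p}$. Suppose that $F$ and each of its $\theta$-derivatives are jointly continuous and of polynomial growth in $x$, locally uniformly in $\theta$. Then Assumptions~\ref{a-smooth} and \ref{a-kappa} hold on every open ball $U$ containing $\theta_*$.
\end{corollary}

This includes logistic smooth transition autoregressions and feedforward networks of any fixed size with logistic or $\tanh$ activations. For example, Theorem~\ref{thm-main} compares two such networks with bounded weights when both are larger than necessary.

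\section{Asymptotics for Exact Likelihoods}\label{sec-lik}

\subsection{Analytic stationary models}

For a model with latent states, $\ell_j$ is the limit of a filter and $K$ is a Kullback--Leibler rate. Even if every finite-sample likelihood is analytic, it is not evident that $K$ is comparable to an analytic function. We show that it is.

Let $\U\subset\R^d$ be open and connected. Let $\{P_\theta:\theta\in\U\}$ be laws of stationary ergodic sequences, not all equal. The data have law $P_{\theta_*}$.

\begin{assumption}\label{a-dens}
Under $P_\theta$, each $X_{1:m}$ has a positive density $p_\theta(x_{1:m})$ with respect to Lebesgue or counting measure. The density is analytic in $\theta$ for every $x_{1:m}$. It and its $\theta$-derivatives are jointly continuous.
\end{assumption}

\begin{assumption}\label{a-poly}
For every $r$ and every compact $B\subset\U$ there is a $C$ such that, for all $m\ge1$,
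\begin{align*}
\sup_{\theta'\in B}E_{\theta'}\|\log p_\cdot(X_{1:m})\|_{r,B}^3\le Cm^C .
\end{align*}
\end{assumption}

\begin{assumption}\label{a-forget}
Let $\Gamma_m(\theta)=\log p_\theta(X_0\mid X_{-m-1:-1})-\log p_\theta(X_0\mid X_{-m:-1})$. For every $\theta'\in\U$, every compact $B\subset\U$ and every $A>0$,
\begin{align*}
\sup_{\theta\in B}E_{\theta'}\Gamma_m(\theta)^2=O(m^{-A}).
\end{align*}
\end{assumption}

None of these assumptions concerns identifiability or Fisher information. Forgetting is required only of the predictive density, and not of its derivatives.

\begin{theorem}\label{thm-lik}
Let Assumptions~\ref{a-dens}--\ref{a-forget} hold, and let $\hat\ell_j(\theta)=\log p_\theta(X_j\mid X_{1:j-1})$. Then Assumptions~\ref{a-smooth} and \ref{a-kappa} hold on every connected open set $U\ni\theta_*$ with compact closure in $\U$. Theorem~\ref{thm-main} therefore applies to all admissible $\Theta_0,\Theta_1\subset\U$ and all fits satisfying Assumption~\ref{a-fit}.
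\end{theorem}

\subsection{Markov switching model}

Let $\{I_j\}$ be a stationary Markov chain on $\{1,\dots,M_1\}$. Let $\{Y_j\}$ be an independent stationary causal Gaussian AR($p$) process with mean zero and unit innovation variance, where $p\ge0$. We observe
\begin{align}\label{eq-ms}
X_j=\mu_{I_j}+\sigma_{I_j}Y_j .
\end{align}
The parameter consists of the means, the scales, the autoregressive coefficients and the free transition probabilities. Let $\U$ be the set on which all scales and transition probabilities are positive and the autoregression is causal. For $p=0$ this is the Gaussian hidden Markov model. With equal scales it is the model of \citet{Hamilton1989}.

\begin{corollary}\label{cor-ms}
The model \eqref{eq-ms} satisfies Assumptions~\ref{a-dens}--\ref{a-forget}. In particular, let $\Theta_0,\Theta_1\subset\U$ be compact semialgebraic sets, each containing a parameter that generates the data. For maximum likelihood fits, with $f_n=\lfloor n/2\rfloor$ and $l_n=n$, we have $T_n\gid\mathcal N(0,1)$.
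\end{corollary}

To test $M_0$ against $M_1$ regimes, let $\Theta_0$ require that regimes $M_0,\dots,M_1$ have equal means, equal scales, and equal rows and columns in the transition matrix. These constraints are linear.

\section{A Local Power Calculation}\label{sec-power}

In this section $f_n=\lfloor n/2\rfloor$, $l_n=n$, and the fits are global maximizers. Consistency needs only Assumption~\ref{a-smooth}. Indeed, if $\sup_{\Theta_1}E\ell_0>\sup_{\Theta_0}E\ell_0$, the uniform ergodic theorem shows that $S_n/n$ tends to the difference and that $V_n=O_P(n)$. Hence $T_n\gip\infty$.

For local alternatives we use the setting of Section~\ref{sec-lik}. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_{\theta_*})$. Let $\C_i$ be the set of $L^2$ limits of sequences $f_n^{1/2}D_0(\theta_n)$ with $\theta_n\in\Theta_i$. Let $G$ be a centred Gaussian process with $EG(v)G(v')=\langle v,v'\rangle$.

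\begin{theorem}\label{thm-local}
Let Assumptions~\ref{a-dens}--\ref{a-forget} hold. Let $\Theta_0,\Theta_1\subset\U$ be admissible, each containing a parameter with law $P_{\theta_*}$. Then each $\C_i$ is a closed cone whose bounded subsets are relatively compact, and $G$ has a version that is continuous on both cones. Suppose that $\theta_n\in\Theta_0\cup\Theta_1$ and $f_n^{1/2}D_0(\theta_n)\to h$. Then
\begin{align*}
v\mapsto G(v)+\langle h,v\rangle-\|v\|^2/2
\end{align*}
has almost surely a unique maximizer $\eta_i$ on $\C_i$. With $\Delta=\eta_1-\eta_0$, under $P_{\theta_n}$,
\begin{align}\label{eq-local}
T_n\gid\xi'+\frac{\langle h,\Delta\rangle}{\|\Delta\|\vee\epsilon^{1/2}},\qquad 2\Lambda_n\gid\|\eta_1\|^2-\|\eta_0\|^2,
\end{align}
where $\xi'$ is standard normal and independent of $G$.
\end{theorem}

The statistic $2\Lambda_n$ is the ordinary likelihood ratio statistic for a sample of size $f_n$. Under $P_{\theta_*}$ its limit is therefore
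\begin{align*}
\Big(\sup_{v\in\C_1,\,\|v\|\le1}G(v)\Big)^2-\Big(\sup_{v\in\C_0,\,\|v\|\le1}G(v)\Big)^2 .
\end{align*}
This has the form found by \citet{LiuShao2003} for independent data. By Corollary~\ref{cor-ms} it holds for \eqref{eq-ms} with arbitrary numbers of regimes. Using it requires knowledge of the cones, whereas using $T_n$ does not.

\begin{corollary}\label{cor-power}
Assume the conditions of Theorem~\ref{thm-local}.
\begin{enumerate}
\item[(a)] Let $h=\tau e$, where $e\in\C_1\setminus\C_0$. The limiting power of the test $T_n>z$ tends to one as $\tau\to\infty$.
\item[(b)] Let $\beta\mapsto\theta(\beta)$ be a smooth map from an open Euclidean set into $\Theta_0\cap\Theta_1$. For Lebesgue almost every $\beta$, we have $T_n\gid\mathcal N(0,1)$ under $P_{\theta(\beta_n)}$ for every sequence $\beta_n=\beta+O(n^{-1/2})$.
\end{enumerate}
\end{corollary}

By (a), the test detects alternatives at Kullback--Leibler rate of order $1/n$, as the ordinary likelihood ratio does.

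\begin{remark}
The exceptional set in (b) need not be empty. Suppose that $\C_1$ is a plane, that $\C_0$ consists of two perpendicular lines in it, and that $h\ne0$ lies on one of them. Whenever $\eta_0$ falls on the other line, $\Delta$ is parallel to $h$, and at each length the orientation of $h$ is the more likely one. Since $\Phi(z-x)+\Phi(z+x)<2\Phi(z)$ for $x,z>0$, the limiting level in \eqref{eq-local} then exceeds $\alpha$ whenever $\alpha<1/2$.
\end{remark}

\appendix
\section{Proofs}

Constants $c$ and $C$ may differ between occurrences. The ergodic theorem is applied to integrable random elements of separable Banach spaces.

\subsection{Three lemmas on analytic functions}

We use Hironaka's resolution theorem in the form given by \citet[Corollary 4.9]{BM1988}. If $F\not\equiv0$ is analytic on a connected open set $U\subset\R^d$, there is a proper surjective analytic map $g$ from a $d$-dimensional analytic manifold onto $U$ with the following property. In suitable coordinates centred at any given point, $F\circ g$ is a monomial times a nowhere vanishing analytic function. We write $u^\nu=\prod_tu_t^{\nu_t}$.

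\begin{lemma}\label{lem-chart}
Let $\kappa\ge0$ be analytic on $U$ and not identically zero. Let $\Theta_0,\Theta_1$ be admissible, and let $B\subset U$ be compact. There are a finite disjoint union $\Q$ of copies of $[-1,1]^d$, a smooth map $g:\Q\to U$, and a multi-index $\nu$ for each cube, such that:
\begin{enumerate}
\item[(a)] $\kappa(g(u))$ is $u^{2\nu}$ times a positive smooth function;
\item[(b)] within each cube, whether $g(u)\in\Theta_i$ depends only on the signs of the coordinates of $u$;
\item[(c)] the images of the smaller cubes $[-1/2,1/2]^d$ cover $B$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} Apply resolution to the product of $\kappa$ and the functions defining $\Theta_0$ and $\Theta_1$, omitting any that vanish identically. Analytic germs have unique factorization, so each factor is locally a monomial times a nonvanishing function. Rescale each chart so that this holds on $[-1,1]^d$. This gives (b). It also gives (a), since $\kappa\ge0$ forces even exponents. The preimage of $B$ is compact, so finitely many charts suffice for (c). \hfill$\square$

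\medskip
On $\Q$ we abbreviate $\|\cdot\|_{r,\Q}$ to $\|\cdot\|_r$. The chain rule gives $\|F\circ g\|_r\le C\|F\|_{r,g(\Q)}$.

\begin{lemma}\label{lem-div}
Let $F$ be a random smooth function on $[-1,1]^d$. Suppose that the family $\{F(u)/u^\nu:u^\nu\ne0\}$ is bounded in probability. Then almost surely $F=u^\nu\tilde F$, where
\begin{align}\label{eq-div}
\tilde F(u)=\int_{[0,1]^d}(\partial^\nu F)(s_1u_1,\dots,s_du_d)\prod_{t=1}^d\rho_{\nu_t}(ds_t).
\end{align}
Here $\rho_0$ is the unit mass at $1$, and $\rho_k(ds)=(1-s)^{k-1}ds/(k-1)!$ for $k\ge1$. In particular $\tilde F$ is smooth, depends linearly on $F$, and satisfies $\|\tilde F\|_r\le\|F\|_{r+|\nu|}$.
\end{lemma}

\noindent\textit{Proof.} Fix $t$ with $\nu_t\ge1$, and a point $u$ whose only zero coordinate is $u_t$. On the event that $\partial_t^kF(u)\ne0$ for some $k<\nu_t$, the ratio $|F(u')/(u')^\nu|$ tends to infinity as $u'\to u$ in the $t$th coordinate direction. That event thus has probability zero. Using a countable dense set of such points and continuity, these derivatives almost surely vanish on all of $\{u_t=0\}$. Taylor's formula with integral remainder, applied to one coordinate after another, gives \eqref{eq-div}. \hfill$\square$

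\medskip
The bound on $\tilde F$ does not involve the constants in the hypothesis. This is what will allow a passage from finite samples to the infinite past.

\begin{lemma}\label{lem-noeth}
Let $\mathcal A$ be a family of analytic functions on a connected open set $\U$, not all identically zero. Let $U$ be a nonempty connected open set with compact closure in $\U$. There are $\varphi_1,\dots,\varphi_N\in\mathcal A$ such that $\kappa=\sum_k\varphi_k^2$ is not identically zero on $U$, and such that the following holds for any charts from Lemma~\ref{lem-chart}. Each $\varphi\in\mathcal A$ satisfies $\varphi\circ g=u^\nu\tilde\varphi$, with $\tilde\varphi$ given by \eqref{eq-div}. At each $u\in\Q$, some $\tilde\varphi_k(u)$ is nonzero.
\end{lemma}

\noindent\textit{Proof.} The ring of functions analytic near a closed ball is Noetherian \citep[Th\'eor\`eme I.9]{Frisch1967}. Cover the closure of $U$ by finitely many closed balls in $\U$. For each ball, choose finitely many members of $\mathcal A$ that generate the same ideal as $\mathcal A$. Let $\varphi_1,\dots,\varphi_N$ be all the chosen functions. Then each $\varphi\in\mathcal A$ satisfies $\varphi^2\le C_\varphi\kappa$ on $U$. Analytic continuation gives $\kappa\not\equiv0$ on $U$, and Lemma~\ref{lem-div} applies to $\varphi\circ g$. Finally, $\sum_k\tilde\varphi_k^2$ is the positive function in Lemma~\ref{lem-chart}(a). \hfill$\square$

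\subsection{Proof of Theorem~\ref{thm-main}}\label{app-main}

Write $f=f_n$, and take charts covering $\Theta_0\cup\Theta_1$.

\medskip\noindent\textit{Step 1: the criterion in the charts.}
Define $K_j$ by integrating against a regular conditional distribution. By Assumption~\ref{a-smooth} this version is smooth, with $E\|K_j\|_{r,B}^2<\infty$. Assumption~\ref{a-kappa} and Lemma~\ref{lem-div} give
\begin{align*}
D_j\circ g=u^\nu a_j,\qquad\hat D_j\circ g=u^\nu\hat a_j,\qquad K_j\circ g=u^{2\nu}b_j .
\end{align*}
The sequence $(a_j,b_j)$ is stationary and ergodic, and for every $r$,
\begin{align}\label{eq-mom}
E\|a_0\|_r^2+E\|b_0\|_r^2<\infty,\qquad\sum_j\big(E\|\hat a_j-a_j\|_r^2\big)^{1/2}<\infty .
\end{align}
Put $b=Eb_0$. Since $u^{2\nu}b=K\circ g\ge c\,\kappa\circ g$, continuity gives $\min_\Q b>0$.

The function $w_j=a_j+u^\nu b_j$ is the quotient of $(D_j+K_j)\circ g$ by $u^\nu$. By \eqref{eq-div}, it and all its derivatives are martingale differences. Set
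\begin{align*}
W_n=f^{-1/2}\sum_{j\le f}w_j,\qquad\hat W_n=W_n+f^{-1/2}\sum_{j\le f}(\hat a_j-a_j),\qquad\bar b_n=f^{-1}\sum_{j\le f}b_j .
\end{align*}
Sobolev's inequality and orthogonality give
\begin{align}\label{eq-sob}
E\|W_n\|_1^2\le C\sum_{|\alpha|\le d+1}\int_\Q E\{\partial^\alpha w_0(u)\}^2du<\infty .
\end{align}
Also $\|\hat W_n-W_n\|_1\gip0$ by \eqref{eq-mom}, and $\|\bar b_n-b\|_1\gip0$ by the ergodic theorem. With $y=f^{1/2}u^\nu$ we have the exact identities
\begin{align}
\hat D_j(g(u))&=f^{-1/2}y\,w_j(u)-f^{-1}y^2b_j(u)+f^{-1/2}y\,(\hat a_j-a_j)(u),\label{eq-incr}\\
\sum_{j\le f}\hat D_j(g(u))&=y\hat W_n(u)-y^2\bar b_n(u),\qquad fK(g(u))=y^2b(u).\label{eq-form}
\end{align}

\medskip\noindent\textit{Step 2: proof of \eqref{eq-sym}.}
Choose a preimage $u_{ni}$ of $\hat\theta_i$ in one of the smaller cubes. The first in lexicographic order is a measurable choice. Put $y_{ni}=f^{1/2}u_{ni}^\nu$. In this step we write $(y,u)$ for $(y_{ni},u_{ni})$.

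Since $K(\hat\theta_i)\gip0$ and $\min b>0$, we have $u^\nu\gip0$. With probability tending to one, therefore, $\nu\ne0$. There is then a coordinate $t$ with $\nu_t\ge1$ and $|u_t|\le|u^\nu|^{1/|\nu|}=o_P(1)$. Consider
\begin{align*}
\gamma(s)=g(u_1,\dots,e^su_t,\dots,u_d),\qquad|s|<\log2 .
\end{align*}
No coordinate changes sign, so $\gamma$ stays in $\Theta_i$ by Lemma~\ref{lem-chart}(b). Also $|\gamma'(0)|\le C$. Differentiating \eqref{eq-form} along $\gamma$ and using Assumption~\ref{a-fit}, we get
\begin{align*}
\nu_t\{y\hat W_n(u)-2y^2\bar b_n(u)\}+u_t\{y\,\partial_t\hat W_n(u)-y^2\partial_t\bar b_n(u)\}=o_P(1).
\end{align*}
Since $u_t=o_P(1)$, the bounds of Step 1 reduce this to
\begin{align*}
y^2\{2b(u)+o_P(1)\}=y\{W_n(u)+o_P(1)\}+o_P(1).
\end{align*}
It follows first that $y=O_P(1)$, and then that $yW_n(u)=2y^2b(u)+o_P(1)$. Substitution in \eqref{eq-form} proves \eqref{eq-sym}.

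\medskip\noindent\textit{Step 3: the remaining observations.}
Let $\omega_n=(n-f)/f$, and put
\begin{align*}
\zeta_{nj}=f^{-1/2}\{y_{n1}w_j(u_{n1})-y_{n0}w_j(u_{n0})\},\qquad\Xi_n=\sum_{f<j\le n}\zeta_{nj}.
\end{align*}
Sum \eqref{eq-incr} over $f<j\le n$. By \eqref{eq-mom}, the ergodic theorem and \eqref{eq-sym},
\begin{align*}
\sum_{f<j\le n}\lambda_j=\Xi_n-(n-f)\{K(\hat\theta_1)-K(\hat\theta_0)\}+o_P(1)=\Xi_n-\omega_n\Lambda_n+o_P(1).
\end{align*}
For either choice of $l_n$ we have $S_n=k_{ov}\Lambda_n+\sum_{j>f}\lambda_j$ and $\omega_n\to k_{ra}-k_{ov}$. Since $\Lambda_n=O_P(1)$,
\begin{align}\label{eq-S}
S_n+(k_{ra}-2k_{ov})\Lambda_n=\Xi_n+o_P(1).
\end{align}

Let $v_n$ be the value of $E\{y'w_0(u')-yw_0(u)\}^2$ at $(y,u,y',u')=(y_{n0},u_{n0},y_{n1},u_{n1})$. By \eqref{eq-incr}, $\sum_{j\le n}(\lambda_j-\zeta_{nj})^2=O_P(1/n)$. Apply the ergodic theorem in $C(\Q^2)$ to $w_j(u)w_j(u')$ and to its conditional mean given $\F_{j-1}$. As the pairs $(y_{ni},u_{ni})$ are $\F_f$-measurable, this gives
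\begin{align}\label{eq-V}
V_n=\omega_nv_n+o_P(1),\qquad\sum_{f<j\le n}E[\zeta_{nj}^2\mid\F_{j-1}]=\omega_nv_n+o_P(1).
\end{align}

\medskip\noindent\textit{Step 4: conditional normality.}
Represent $\xi$ as $(n-f)^{-1/2}\sum_{f<j\le n}\xi_j$, with iid standard normal $\xi_j$ independent of the series, and adjoin these to the filtration. The variables
\begin{align*}
(V_n\vee\epsilon)^{-1/2}\big\{\zeta_{nj}+(n-f)^{-1/2}(\epsilon-V_n)_+^{1/2}\xi_j\big\},\qquad f<j\le n,
\end{align*}
are square integrable martingale differences. Their sum is $T_n+o_P(1)$ by \eqref{eq-S}. Their conditional variances sum to $1+o_P(1)$ by \eqref{eq-V}. The conditional Lindeberg condition holds because $|\zeta_{nj}|\le f^{-1/2}(|y_{n0}|+|y_{n1}|)\|w_j\|_0$, where $y_{ni}=O_P(1)$ and $E\|w_0\|_0^2<\infty$.

All of these properties persist under $P(\cdot\mid A_n)$, for any $A_n\in\F_f$ whose probabilities are bounded away from zero. The martingale central limit theorem \citep[Corollary 3.1]{HH1980} then gives $P(T_n\le x\mid A_n)\to\Phi(x)$, and the same is true along subsequences. Taking $A_n=\{P(T_n\le x\mid\F_f)>\Phi(x)+\delta\}$ shows that this event has probability tending to zero. The lower deviation is treated in the same way. Monotonicity and the continuity of $\Phi$ make the convergence uniform in $x$. This proves the theorem. Corollary~\ref{cor-half} follows because $V_n$ is $\F_f$-measurable.

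\subsection{Proof of Corollaries~\ref{cor-arma} and \ref{cor-nar}}

In both cases $\ell_j(\theta)=-\frac12\{Z_j+R_j(\theta)\}^2$, where $R_j$ is $\F_{j-1}$-measurable and $R_j(\theta_*)=0$. Thus
\begin{align}\label{eq-ls}
D_j=-Z_jR_j-R_j^2/2,\qquad K_j=R_j^2/2 .
\end{align}
For the bounds on $D_0$ and $K_0$, it is enough to show that $ER_0^2\ge c\kappa$ and $(ER_0^4)^{1/2}\le C\kappa$ on compact sets.

For the ARMA model, $R_j=\sum_{k\ge1}\{\pi_k(\theta)-\pi_k(\theta_*)\}X_{j-k}$. By Cauchy's formula, $\|\pi_k\|_{r,B}$ decays geometrically in $k$. Since $EX_0^4<\infty$, Assumption~\ref{a-smooth} follows. Take
\begin{align*}
\kappa(\theta)=\sum_k\{\pi_k(\theta)-\pi_k(\theta_*)\}^2=\frac1{2\pi}\int_{-\pi}^\pi\Big|\frac{\phi(e^{is})}{\vartheta(e^{is})}-\frac{\phi_*(e^{is})}{\vartheta_*(e^{is})}\Big|^2ds,
\end{align*}
which is analytic on $U$. Any series $\sum c_kX_{-k}$ with summable coefficients can be written as $\sum c_k'Z_{-k}$. The sums $\sum c_k^2$ and $\sum(c'_k)^2$ are comparable, because $|\vartheta_*/\phi_*|$ is bounded above and away from zero on the unit circle. Orthogonality gives the lower bound on $ER_0^2$. The inequalities of Burkholder and Minkowski give the upper bound on $ER_0^4$. The same upper bound holds for the truncated series, which gives $E\hat D_j^2\le C\kappa$.

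For the nonlinear autoregression, Assumption~\ref{a-smooth} follows from the growth and moment conditions. Apply Lemma~\ref{lem-noeth} to the functions $F(x;\theta_*)-F(x;\cdot)$, with $x$ in the support of $X_{1:p}$. Denote the quotients by $\tilde F(x;u)$. By \eqref{eq-div} they are jointly continuous and of polynomial growth in $x$, uniformly in $u$. This gives the upper bound. For each $u$, the function $\tilde F(\cdot;u)$ is nonzero at a point of the support. Hence the continuous function $E\tilde F(X_{1:p};u)^2$ is positive on $\Q$, which gives the lower bound. Finally, $\hat D_j$ is either $D_j$ or zero.

\subsection{Proof of Theorem~\ref{thm-lik}}\label{app-lik}

Unmarked expectations are under $P_{\theta_*}$.

\medskip\noindent\textit{Step 1: forgetting for all derivatives.}
Let $\chi$ be a smooth function with compact support in $\U$ that equals one on $U$. Let $H^s$ denote the Sobolev spaces on $\R^d$, and take $s=r+d$. Sobolev's inequality, followed by Cauchy--Schwarz on the Fourier side, gives for compact $B\subset U$
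\begin{align*}
\|\Gamma_m\|_{r,B}^2\le C\|\chi\Gamma_m\|_{H^s}^2\le C\|\chi\Gamma_m\|_{H^0}\|\chi\Gamma_m\|_{H^{2s}} .
\end{align*}
The function $\Gamma_m$ is a signed sum of at most four log densities. By Assumption~\ref{a-poly}, $E\|\chi\Gamma_m\|_{H^{2s}}^2$ grows at most polynomially. By Assumption~\ref{a-forget}, $E\|\chi\Gamma_m\|_{H^0}^2$ decays faster than any power. Hence $E\|\Gamma_m\|_{r,B}^2=O(m^{-A})$ for all $r$ and $A$. The series $\ell_0=\log p_\cdot(X_0)+\sum_{m\ge0}\Gamma_m$ therefore converges in each of these norms, almost surely and in mean square. Its tail from $m=j-1$, shifted by $j$, is $\ell_j-\hat\ell_j$. This proves Assumption~\ref{a-smooth}.

\medskip\noindent\textit{Step 2: the choice of $\kappa$.}
Apply Lemma~\ref{lem-noeth} to the functions $\log p_\theta(x_{1:m})-\log p_{\theta_*}(x_{1:m})$, over all $m$ and all $x_{1:m}$. Take any charts from Lemma~\ref{lem-chart} covering a given compact set, and denote the quotients by $s_m(x_{1:m};u)$. They are jointly continuous, and
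\begin{align}\label{eq-nonzero}
\text{for each $u\in\Q$ there are $m$ and $x_{1:m}$ with }s_m(x_{1:m};u)\ne0 .
\end{align}
Write $s_m(u)=s_m(X_{1:m};u)$, so that $L_m(u)=u^\nu s_m(u)$ is the log likelihood ratio. By Lemma~\ref{lem-div} and Assumption~\ref{a-poly}, the third moment of $\|s_m\|_0$ is bounded over the laws $P_{\theta_*}$ and $P_{g(u)}$, $u\in\Q$, for each fixed $m$.

We have $\hat D_j\circ g=u^\nu(s_j-s_{j-1})$, with $s_0=0$. By Step 1, the functions $\hat D_j$ shifted to time zero converge to $D_0$ with all derivatives. By Lemma~\ref{lem-div} their quotients converge as well. Thus $D_j\circ g=u^\nu a_j$, with $E\|a_0\|_r^2<\infty$ for all $r$, and
\begin{align}\label{eq-cob}
\sup_mE\Big\|s_m-\sum_{j\le m}a_j\Big\|_0^2<\infty .
\end{align}
In particular, the required bounds on $ED_0^2$ and $E\hat D_j^2$ hold.

\medskip\noindent\textit{Step 3: the upper bound on the risk.}
For real $L$,
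\begin{align*}
0\le e^L-1-L\le L^2(1+e^L),\qquad|e^L-1-L-L^2/2|\le|L|^3(1+e^L).
\end{align*}
The factor $e^{L_m}$ changes $P_{\theta_*}$ into $P_{g(u)}$, and $Ee^{L_m}=1$. The moment bound of Step 2 therefore gives
\begin{align}\label{eq-taylor}
-EL_m=E|e^{L_m}-1-L_m|\le C_mu^{2\nu},\qquad\big|EL_m+\tfrac12EL_m^2\big|\le C_m|u^\nu|^3 .
\end{align}
By Lemma~\ref{lem-div}, $-m^{-1}EL_m=u^{2\nu}b^{(m)}$ with $b^{(m)}$ smooth. By Step 1, $-m^{-1}EL_m\to K\circ g$ with all derivatives. So $b^{(m)}$ converges uniformly to a continuous function $b$, and $K\circ g=u^{2\nu}b$.

Given any finite past, the corresponding predictive log likelihood ratio has nonpositive conditional mean, by Jensen's inequality. Step 1 and martingale convergence give $K_0(\theta)\ge0$ almost surely. Hence $E|K_0|=K\le C\kappa$. It remains to show that $b>0$ on $\Q$.

\medskip\noindent\textit{Step 4: positivity where $u^\nu\ne0$.}
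Suppose that $b(u)=0$, and let $\theta=g(u)$. Then $K(\theta)=0$. By Step 1, the Kullback--Leibler divergences $-EL_m(u)$ are bounded in $m$. If $P_\theta\ne P_{\theta_*}$, the ergodic theorem gives events in $\sigma(X_{1:m})$ whose probabilities tend to one under $P_{\theta_*}$ and to zero under $P_\theta$. This would force the divergences to infinity. So $P_\theta=P_{\theta_*}$. By continuity the densities agree everywhere, which contradicts \eqref{eq-nonzero}.

\medskip\noindent\textit{Step 5: positivity where $u^\nu=0$.}
Let $u'\to u$ through points with $(u')^\nu\ne0$. The conditional mean of $a_j(u')$ given $\F_{j-1}$ has $L^1$ norm $|(u')^\nu|b(u')\to0$. So the $a_j(u)$ are martingale differences. By \eqref{eq-taylor}, $b^{(m)}(u)=Es_m(u)^2/(2m)$. Letting $m\to\infty$ and using \eqref{eq-cob}, we obtain
\begin{align}\label{eq-info}
b(u)=\tfrac12Ea_0(u)^2\qquad\text{whenever }u^\nu=0 .
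\end{align}

Suppose that $a_0(u)=0$ almost surely. Then $s_m(u)$ is bounded in $L^2$ by \eqref{eq-cob}. We show that it must vanish. For the ordinary score of a hidden Markov model, a conclusion of this kind is due to \citet{Douc2005}.

Fix $N$, and let $\psi(X_{1:N})$ be bounded with $E\psi=0$. Let $\bar\psi_m$ be the average of $\psi(X_{t+1:t+N})$ over $0\le t\le m-N$. Since $P_{g(u')}$ is stationary,
\begin{align*}
E\big[(e^{L_m(u')}-1)\bar\psi_m\big]=E_{g(u')}\psi=E\big[(e^{L_N(u')}-1)\psi\big].
\end{align*}
Divide by $(u')^\nu$ and let $u'\to u$. By \eqref{eq-taylor},
\begin{align*}
E[s_m(u)\bar\psi_m]=E[s_N(u)\psi]\qquad(m\ge N).
\end{align*}
The left side tends to zero, because $\bar\psi_m\to0$ in $L^2$ by the ergodic theorem. As $\psi$ is arbitrary, $s_N(u)$ is almost surely constant. Its mean is zero by \eqref{eq-taylor}. Positivity of the density and continuity give $s_N(\cdot\,;u)\equiv0$. This holds for every $N$, which contradicts \eqref{eq-nonzero}. Hence $\min_\Q b>0$, and $K\ge c\kappa$.

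\subsection{Proof of Corollary~\ref{cor-ms}}

Fix a compact set $B\subset\U$. The density is a sum $\sum_\iota\exp\Psi_\iota(\theta)$ over the $M_1^m$ regime paths $\iota$, where $\Psi_\iota$ is the complete-data log likelihood. The stationary distribution of the chain and the autocovariances of $Y$ are rational in $\theta$. So Assumption~\ref{a-dens} holds.

Each $\Psi_\iota$ is a sum of $m$ terms, each quadratic in at most $p+1$ consecutive observations. Thus $\|\Psi_\iota\|_{r,B}\le H:=C\sum_{j\le m}(1+x_j^2)$ for all $\iota$. For $|\alpha|\le r$, the ratio $\partial^\alpha p_\theta/p_\theta$ is a weighted average of polynomials in the derivatives of the $\Psi_\iota$, and is bounded by $CH^{|\alpha|}$. Also $|\log p_\theta|\le H+m\log M_1$. Hence $\|\log p_\cdot\|_{r,B}\le CH^{r\vee1}$. All moments of $X_0$ are bounded over $B$, which gives Assumption~\ref{a-poly}.

For Assumption~\ref{a-forget} we use Hilbert's projective distance $\max_{a,b}\log\{\pi_a\pi'_b/(\pi'_a\pi_b)\}$ between positive vectors. A matrix with all entries in $[e^{-H},e^H]$ maps the positive vectors into a set of diameter at most $4H$. By Birkhoff's theorem it contracts distances by the factor $\tanh H$ \citep[Chapter 3]{Seneta2006}.

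Consider the conditional distribution of $(I_{j-p},\dots,I_j)$ given the observations up to time $j$, starting either at $-m$ or at $-m-1$. For $j\ge-m+p+1$, both filters are updated by multiplying by the same nonnegative matrix and normalizing. Divide the last $N(p+1)$ times before zero into $N=\lfloor m/(p+1)\rfloor-1$ consecutive blocks of length $p+1$. Across a block, exactly one regime path joins any two values of the extended state. The product of the matrices in block $k$ therefore has all entries in $[e^{-H_k},e^{H_k}]$, uniformly over $B$. Here $H_k=C(1+\sum X_j^2)$, with the sum over the block and the $p$ preceding times.

Each predictive density of $X_0$ is the same positive linear functional of the corresponding filter at time $-1$. So $|\Gamma_m|$ is at most the projective distance between these filters. Let $\bar H$ be the average of the $H_k$. At least half of the $H_k$ are at most $2\bar H$, and thus
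\begin{align*}
\sup_B|\Gamma_m|\le4H_1\prod_{k=2}^N\tanh H_k\le4N\bar H\{\tanh(2\bar H)\}^{N/2-1}\qquad(N\ge2).
\end{align*}
Under $P_{\theta'}$ we have $\bar H\le C(1+m^{-1}\sum_{j=-m}^{-1}Y_j^2)$. The spectral density of $Y$ is bounded, so the last sum is at most a constant times a $\chi^2_m$ variable. Hence $E\bar H^4\le C$, and $P(\bar H>C')\le e^{-m}$ for a large constant $C'$. On $\{\bar H\le C'\}$ the displayed bound is exponentially small in $m$. On the complement, use the bound $4N\bar H$ and Cauchy--Schwarz. This proves Assumption~\ref{a-forget}. The rest follows from Theorem~\ref{thm-lik} and Corollary~\ref{cor-half}.

\subsection{Proof of Theorem~\ref{thm-local}}

Choose $U\supset\Theta_0\cup\Theta_1$ as in Theorem~\ref{thm-lik}. We keep the notation of Section~\ref{app-main}, and put $W_n'=f_n^{-1/2}\sum_{f_n<j\le n}w_j$.

\medskip\noindent\textit{The cones.}
Let $\Y_i$ be the closed set of subsequential limits of $(f_n^{1/2}u_n^\nu,u_n)$ with $g(u_n)\in\Theta_i$. If $(y,u)\in\Y_i$, then $u^\nu=0$ and $g(u)\in\Theta_i$. We claim that for every $c\ge0$, the point $(cy,u)$ is such a limit along the whole sequence. If $cy=0$, take $u_n=u$. Otherwise, infinitely many of the approximating points share one sign pattern, on which $u^\nu$ has the sign of $y$. Join $u$ to one of them. Apart from $u$, the segment keeps that sign pattern, so $g$ maps it into $\Theta_i$. On the segment the monomial vanishes only at $u$. The intermediate value theorem then gives $u_n\to u$ with $f_n^{1/2}u_n^\nu=cy$ for all large $n$.

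The map $u\mapsto a_0(u)\in L^2$ is continuous. It never vanishes, by \eqref{eq-info} and the identity $Ea_0=-u^\nu b$. Since $f_n^{1/2}D_0(g(u))=f_n^{1/2}u^\nu a_0(u)$, it follows that
\begin{align*}
\C_i=\{ya_0(u):(y,u)\in\Y_i\}.
\end{align*}
This is a closed cone whose bounded subsets are relatively compact. On $\Y_i$ we have $w_0(u)=a_0(u)$ and $y^2b(u)=\|ya_0(u)\|^2/2$.

Realize $G(v)$ as $\sum_k\varepsilon_k\langle v,e_k\rangle$, for an orthonormal basis $\{e_k\}$ and iid standard normal $\varepsilon_k$. For $v=w_0(u)$, the series converges almost surely in the Sobolev norm used in \eqref{eq-sob}, and so uniformly in $u$. This defines $G$ as a linear function on the span of $w_0(\Q)$. It is continuous on both cones, by compactness of $\Q$. Let $G'$ be an independent copy.

The criterion in the theorem tends to $-\infty$ as $\|v\|\to\infty$ in $\C_i$, so it has a maximizer. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments all have positive variance, almost surely has at most one maximizer \citep[Lemma 2.6]{KP1990}. So $\eta_i$ is unique.

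\medskip\noindent\textit{The limits.}
The martingale central limit theorem and the bound \eqref{eq-sob}, which also applies to $W'_n$, give $(W_n,W_n')\gid(G\circ w_0,G'\circ w_0)$ in $C(\Q)^2$. It suffices to prove \eqref{eq-local} along subsequences. We may thus assume that $\theta_n=g(u_n)$ with $(f_n^{1/2}u_n^\nu,u_n)\to(y^*,u^*)$, so that $h=y^*a_0(u^*)$. By \eqref{eq-incr} and \eqref{eq-info}, the log likelihood ratio of $X_{1:n}$ is
\begin{align*}
\sum_{j\le n}\hat D_j(\theta_n)=y^*(W_n+W_n')(u^*)-\|h\|^2+o_P(1).
\end{align*}
Tilt the law of the entire sequence by the exponential of this sum. Then $X_{1:n}$ has its distribution under $P_{\theta_n}$. By Le Cam's first and third lemmas, the tilted laws are contiguous to $P_{\theta_*}$, and both limit processes acquire the mean $\langle h,w_0(\cdot)\rangle$. All the $o_P$ and $O_P$ statements in Section~\ref{app-main} remain true.

The vector $(\hat W_n,W_n',\bar b_n,y_{n0},u_{n0},y_{n1},u_{n1})$ is tight. Pass to an almost sure representation of a convergent subsequence. The limit $(y_i,u_i)$ of $(y_{ni},u_{ni})$ lies in $\Y_i$. The fits maximize \eqref{eq-form}, and every point of $\Y_i$ is a limit of competitors along the whole sequence. Hence $y_ia_0(u_i)$ maximizes the limiting criterion, and so equals $\eta_i$. From \eqref{eq-sym}, \eqref{eq-S} and \eqref{eq-V} we conclude that
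\begin{align*}
(2\Lambda_n,S_n,V_n)\gid\big(\|\eta_1\|^2-\|\eta_0\|^2,\ G'(\Delta)+\langle h,\Delta\rangle,\ \|\Delta\|^2\big).
\end{align*}
Given $G$, the variable $G'(\Delta)$ is $\mathcal N(0,\|\Delta\|^2)$. This proves \eqref{eq-local}.

\subsection{Proof of Corollary~\ref{cor-power}}

For (a), we may take $\|e\|=1$. Let $\varrho=\sup\{\langle e,v\rangle:v\in\C_0,\ \|v\|\le1\}$. By compactness, $\varrho<1$. Maximizing along rays gives
\begin{align*}
\|\eta_i\|=\sup_{v\in\C_i,\,\|v\|\le1}\{G(v)+\langle h,v\rangle\},\qquad\langle h,\eta_i\rangle=\|\eta_i\|^2-G(\eta_i).
\end{align*}
The process $G$ is bounded on the unit balls of the cones. So almost surely, as $\tau\to\infty$, we have $\|\eta_1\|=\tau+O(1)$ and $\|\eta_0\|=\varrho\tau+O(1)$. It follows that $\langle h,\Delta\rangle=(1-\varrho^2)\tau^2+O(\tau)$ and $\|\Delta\|=O(\tau)$. The drift in \eqref{eq-local} therefore tends to infinity.

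For (b), we use the translation argument of \citet{Bahadur1964}. Let $\chi_n(\beta,s)=E_{\theta(\beta)}e^{isT_n}$. By Corollary~\ref{cor-half}, $\chi_n(\beta,s)\to e^{-s^2/2}$ for every $\beta$. Take $\theta_*=\theta(\beta)$, and let $t_n\to t$. Assumption~\ref{a-smooth} shows that $f_n^{1/2}D_0(\theta(\beta+f_n^{-1/2}t_n))$ has an $L^2$ limit depending only on $\beta$ and $t$. By Theorem~\ref{thm-local}, $\chi_n(\beta+f_n^{-1/2}t_n,s)$ has a limit $\chi(\beta,t,s)$. As this holds for every sequence $t_n\to t$, the limit is continuous in $t$. It is a characteristic function in $s$.

For every compact subset $O$ of the domain, a translation and dominated convergence give
\begin{align*}
\int_O\big|\chi_n(\beta+f_n^{-1/2}t,s)-e^{-s^2/2}\big|\,d\beta\to0 .
\end{align*}
Thus for almost every $\beta$ we have $\chi(\beta,t,s)=e^{-s^2/2}$ at all rational $t$ and $s$, and then at all $t$ and $s$ by continuity. Every bounded sequence $t_n$ has convergent subsequences, which completes the proof.

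\end{document}
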